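# Aggregate Pseudorandom Functions: One Key Looks Like Many

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen, Goldwasser and Vaikuntanathan showed that the Naor–Reingold function is an aggregate pseudorandom function for hypercubes, decision trees and read-once formulas, assuming subexponential hardness of the decisional Diffie–Hellman (DDH) problem. Later work weakened the assumption to standard DDH, using reductions that track linear dependencies among the adversary's queries.

We give a short, self-contained proof of the stronger statement. Under DDH, one Naor–Reingold function is indistinguishable from a product of $q$ independent ones, and such a product is statistically random to anyone who asks only $q$ queries. The reduction never simulates a random function and never compares one query with another. The security of the Naor–Reingold function under ordinary queries is not assumed; it follows as a special case.

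## 1 Introduction

A pseudorandom function (PRF) [GGM86] lets a short key stand in for an exponentially long random table. Goldreich, Goldwasser and Nussboim [GGN10] asked when the key can also answer global questions about the table. *Aggregate PRFs*, defined by Cohen, Goldwasser and Vaikuntanathan [CGV15], capture one such ability. The key holder can quickly multiply the function's values over an exponentially large set, and the function looks random even to an adversary who may request these products.

The main theorem of [CGV15] is that the Naor–Reingold function [NR04] has this property for sets described by read-once formulas, as well as for hypercubes and decision trees. Computing the products is easy. The substance of the theorem is security, which has been proved in two ways.

The original proof has the reduction write down the whole truth table and then invokes the security theorem of [NR04]. This requires subexponential hardness. It also leaves the cryptographic work to the cited theorem, whose proof is a hybrid argument over lazily sampled random functions.

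Cohen and Holmgren [CH15] obtained hypercubes and decision trees from standard DDH. Abdalla, Benhamouda and Passelègue [ABP15b], extending their framework [ABP15a], obtained read-once formulas as well. In these proofs the hybrids contain a random linear map on a space of exponential dimension. To sample it lazily, the reduction must decide whether each new, partially evaluated query is a linear combination of earlier ones, and must find the combination if so. This calls for a separate algorithm with its own analysis, of the kind studied for hypercubes by Bogdanov and Wee [BW04].

In both approaches the reduction has to implement a huge random object. We show that this can be avoided.

### 1.1 Our Results: A Direct Proof of Aggregate Security

**Theorem 1.1 (Aggregate PRFs from DDH).** *Assume that DDH is hard for polynomial-time algorithms. For every polynomial input length $\ell=\ell(\lambda)$, the Naor–Reingold family is an aggregate PRF for products over hypercubes, over sets recognized by polynomial-size decision trees, and over sets recognized by read-once Boolean formulas.*

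Subexponential DDH implies the hypothesis. Theorem 1.1 therefore contains Theorems 1.2–1.4 of [CGV15] and their formal versions, Theorems 3.2 and 3.6, for the same function and the same adaptive security definition. The statement is known from [CH15, ABP15b], and our contribution is the proof. We do not revisit the interval construction, the impossibility result or the learning results of [CGV15].

**The Proof in Brief.** The product of the Naor–Reingold function over a set $S$ has the form $u^{P_S(k)}$. Here $u$ is a random group element, $k\in\mathbb Z_p^\ell$ is a random point, and $P_S$ is a multilinear polynomial. Against an adversary making $q$ queries, consider the oracle

$$S\;\longmapsto\; u_1^{P_S(z_1)}\cdots u_q^{P_S(z_q)},$$

where the $u_t$ are random and $z_1,\dots,z_q$ are the rows of a $q\times\ell$ matrix. We make three observations.

1. If every row equals $k$, this is the real oracle.
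2. Resampling one entry of the matrix is one application of DDH.
3. Once all entries are resampled, $q$ answers are statistically close to those of a random function.

**What Is Simpler.** Every hybrid is the displayed formula with a short key chosen in advance. There is no truth table, complexity leveraging, lazy sampling or dependence test. The proof uses neither the theorem of [NR04] nor the random self-reducibility of DDH. The reduction loses a factor $q\ell$; for readers interested in concrete security, Appendix A uses self-reducibility to bring this down to $\ell$.

**Earlier Techniques.** Turning one evaluation point into $q$ independent points, and then finishing statistically, is the strategy of the *Déjà Q* technique of Chase and Meiklejohn [CM14]; see also Wee [Wee16]. Those works use subgroup assumptions in groups of composite order, and Lu and Zhandry [LZ24] give evidence that the technique has no general prime-order analogue. Our observation is that for multilinear polynomials, DDH carries out the strategy one matrix entry at a time. We are not aware of an earlier proof of aggregate security along these lines.

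That random evaluations preserve linear independence is a standard consequence of the Schwartz–Zippel lemma. It underlies the dependence test in [ABP15a, ABP15b], whereas we need it only in the analysis. We handle adaptivity by the elementary transcript comparison of Patarin's H-coefficient technique [Pat08]. The aggregation algorithms are those of [CGV15], slightly condensed, and the algebra behind them already appears in [BGV11].

**Open Questions.** Our argument needs a range of large prime order, both for DDH and for the statistical step. It would be interesting to find an equally direct argument for Boolean-valued functions with parity queries over hypercubes, the setting of [GGN10, BW04].

**Organization.** Section 2 gives the definitions and the entire security proof. Section 3 gives the aggregation algorithms and completes the proof of Theorem 1.1.

## 2 Aggregate PRF

Let $\lambda$ be the security parameter and let $\ell=\ell(\lambda)\ge1$ be a polynomial. Let $G$ be a public group of known prime order $p=p(\lambda)$, with efficient group operations and a generator $g$. A *set system* $\mathcal S$ is a collection of subsets of $\{0,1\}^\ell$, each given by a polynomial-size description. For $f:\{0,1\}^\ell\to G$, write $\mathsf{AGG}_f(S)=\prod_{x\in S}f(x)$.

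**Definition 2.1 (Aggregate PRF [CGV15]).** *An efficiently computable family $\{f_K:\{0,1\}^\ell\to G\}$ is an aggregate PRF for products over $\mathcal S$ if the following hold.*

- **Efficient aggregation:** *Given $K$ and $S\in\mathcal S$, one can compute $\mathsf{AGG}_{f_K}(S)$ in polynomial time.*
- **Pseudorandomness:** *For a random key $K$ and a uniformly random function $h:\{0,1\}^\ell\to G$, every probabilistic polynomial-time $A$ whose aggregate queries lie in $\mathcal S$ has negligible advantage*
$$\mathrm{Adv}(A)=\left|\Pr[A^{f_K,\mathsf{AGG}_{f_K}}(1^\lambda)=1]-\Pr[A^{h,\mathsf{AGG}_h}(1^\lambda)=1]\right|.$$

We treat an ordinary query $x$ as the aggregate query $\{x\}$, so that there is only one oracle.

**The Assumption.** For independent uniform $a,b,c\in\mathbb Z_p$, put

$$\mathrm{Adv}^{\rm DDH}(B)=\left|\Pr[B(g,g^a,g^b,g^{ab})=1]-\Pr[B(g,g^a,g^b,g^{c})=1]\right|.$$

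The DDH assumption is that this is negligible for every probabilistic polynomial-time $B$. It implies that $1/p$ is negligible, because the test "$g^a=1$ and the last element is not $1$" has advantage $\frac1p(1-\frac1p)$.

**The Function.** For $z\in\mathbb Z_p^\ell$ and $x\in\{0,1\}^\ell$, write $z^x=\prod_{j:x_j=1}z_j$. A Naor–Reingold key is a uniform pair $K=(k_0,k)\in\mathbb Z_p\times\mathbb Z_p^\ell$, and

$$f_K(x)=g^{k_0\,k^x}.$$

The *generating polynomial* of a set $S$ is $P_S(z)=\sum_{x\in S}z^x$. It is multilinear, and

$$\mathsf{AGG}_{f_K}(S)=\left(g^{k_0}\right)^{P_S(k)}.\tag{1}$$

Call $\mathcal S$ *evaluable* if $P_S(z)$ can be computed in polynomial time from $z$ and the description of $S\in\mathcal S$. Adding the singletons to $\mathcal S$ preserves this property.

### 2.1 A Security Theorem for Evaluable Set Systems

**Theorem 2.2.** *Let $\mathcal S$ be evaluable, and let $A$ run in time $t_A$ and make at most $q\ge 1$ adaptive queries. There is an algorithm $B$, running in time $t_A+q^2\cdot\mathrm{poly}(\lambda)$, such that*

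$$\mathrm{Adv}(A)\le q\ell\left(\mathrm{Adv}^{\rm DDH}(B)+\frac2p\right).$$

*Proof.* Number the cells of a $q\times\ell$ matrix from $1$ to $q\ell$ in any fixed order. For $0\le m\le q\ell$, experiment $H_m$ is as follows. Choose $u_1,\dots,u_q\in G$ and $k\in\mathbb Z_p^\ell$ uniformly and independently. Let $z_{t,j}$ be a fresh uniform element of $\mathbb Z_p$ if $(t,j)$ is among the first $m$ cells, and let $z_{t,j}=k_j$ otherwise. Writing $z_t$ for row $t$, run $A$ with the oracle

$$S\longmapsto\prod_{t=1}^q u_t^{P_S(z_t)}.\tag{2}$$

Let $\pi_m$ be the probability that $A$ outputs $1$. In $H_0$ the answer is $(\prod_t u_t)^{P_S(k)}$, and $\prod_tu_t$ is uniform. By (1), $H_0$ is exactly the real experiment.

**Reduction.** On input $(g,g^a,g^b,g^c)$, algorithm $B$ picks $m\in\{1,\dots,q\ell\}$ uniformly. Let $(s,j)$ be the $m$th cell. The columns other than $j$ have the same distribution in $H_{m-1}$ and $H_m$, and $B$ samples them itself. It implicitly sets $k_j=b$, and prepares pairs $(u_t,v_t)$ in which $v_t$ plays the role of $u_t^{z_{t,j}}$:

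- For $t=s$, it sets $(u_s,v_s)=(g^a,g^c)$.
- For $t\ne s$, it picks a uniform $r_t\in\mathbb Z_p$ and sets $u_t=g^{r_t}$. If $(t,j)$ is among the first $m$ cells, it samples $z_{t,j}$ and sets $v_t=u_t^{z_{t,j}}$. Otherwise it sets $v_t=(g^b)^{r_t}$.

Now $B$ runs $A$. For a query $S$, multilinearity gives $P_S(z_t)=\alpha_t+\beta_tz_{t,j}$, where $\alpha_t$ and $\beta_t$ do not depend on column $j$. Algorithm $B$ finds them by evaluating $P_S$ on row $t$ with its $j$th entry set to $0$ and to $1$. It answers $\prod_tu_t^{\alpha_t}v_t^{\beta_t}$, and at the end outputs $A$'s bit.

**Analysis.** If $c=ab$, then $B$ simulates $H_{m-1}$ exactly. If $c=ab'$ for a fresh uniform $b'$, then it simulates $H_m$ exactly, with $z_{s,j}=b'$. Since $ab'$ is uniform whenever $a\neq0$, the triple $(a,b,ab')$ is within statistical distance $1/p$ of uniform. Averaging over $m$ and telescoping gives

$$|\pi_0-\pi_{q\ell}|\le q\ell\left(\mathrm{Adv}^{\rm DDH}(B)+1/p\right).$$

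In $H_{q\ell}$ the rows are independent and uniform. By Lemma 2.3 below, $\pi_{q\ell}$ is within $q\ell/p$ of $A$'s acceptance probability with a random function. The theorem follows. $\square$

**Lemma 2.3 (Many Keys Look Random).** *Let $u_1,\dots,u_q\in G$ and $z_1,\dots,z_q\in\mathbb Z_p^\ell$ be independent and uniform. An algorithm making at most $q$ adaptive queries distinguishes oracle (2) from $\mathsf{AGG}_h$, for a uniformly random $h$, with advantage at most $\delta=q\ell/p$.*

*Proof.* Both oracles apply a linear functional to $P_S$ in the exponent. Define $L$ on multilinear polynomials by its values on monomials, $h(x)=g^{L(z^x)}$. Then $L$ is a uniformly random linear functional, and $\mathsf{AGG}_h(S)=g^{L(P_S)}$. Writing $u_t=g^{a_t}$, oracle (2) returns $g^{L'(P_S)}$, where $L'(P)=\sum_ta_tP(z_t)$.

First fix a space $V$ of multilinear polynomials with $\dim V\le q$. A nonzero multilinear polynomial vanishes at a uniform point with probability at most $\ell/p$.¹ Let $V_t$ consist of the polynomials in $V$ that vanish at $z_1,\dots,z_t$, with $V_0=V$. Given $z_1,\dots,z_{t-1}$, if $V_{t-1}\ne0$, then applying this bound to one of its nonzero members shows that $\dim V_t<\dim V_{t-1}$, except with probability $\ell/p$. Hence $V_q=0$ with probability at least $1-\delta$.

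When $V_q=0$, the map $P\mapsto(P(z_1),\dots,P(z_q))$ is injective on $V$. Its transpose $(a_1,\dots,a_q)\mapsto L'|_V$ is therefore surjective. So for any such choice of the points, $L'|_V$ is a uniform functional on $V$, just as $L|_V$ is.

Now fix the distinguisher's coins, and fix a complete transcript $\tau=((S_i,y_i))_i$ consistent with its strategy. The transcript occurs exactly when the oracle maps each $S_i$ to $y_i$. This event depends only on the restriction of the functional to $V=\mathrm{span}\{P_{S_i}\}$, a space determined by $\tau$ alone. Therefore

$$\Pr[\tau\text{ occurs with }L']\ \ge\ (1-\delta)\Pr[\tau\text{ occurs with }L].$$

Summing over accepting transcripts shows that passing from $L$ to $L'$ lowers the acceptance probability by at most $\delta$. Summing over rejecting transcripts shows that it raises it by at most $\delta$. Averaging over the coins finishes the proof. $\square$

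¹ This is the multilinear case of the Schwartz–Zippel lemma. Write the polynomial as $\alpha+\beta X$, where $X$ is the last variable. One of the polynomials $\alpha,\beta$ is nonzero, so by induction both vanish with probability at most $(\ell-1)/p$. If they do not both vanish, at most one value of $X$ is a root.

**Remark.** The experiments $H_m$ do not mention a generator, so $B$ can work with whichever generator accompanies its challenge. The theorem thus holds whether DDH is stated for a fixed or a random generator. Drawing $g$ from all of $G$, as in [CGV15], only multiplies $B$'s advantage by $1-1/p$.

## 3 Constructions of Aggregate PRF

It remains to evaluate $P_S$ for the three set systems. For $I\subseteq[\ell]$, let $W_I(z)=\prod_{j\in I}(1+z_j)$. Expanding the product shows that $W_I$ is the generating polynomial of all assignments to the variables in $I$.

### 3.1 Hypercubes and Decision Trees

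The hypercube described by $y\in\{0,1,\star\}^\ell$ consists of the $x$ with $x_j=y_j$ whenever $y_j\neq\star$. Its generating polynomial is

$$W_{\{j:\,y_j=\star\}}(z)\cdot\prod_{j:\,y_j=1}z_j.$$

In a decision tree, the inputs reaching a given leaf form a hypercube that can be read off the path, or the empty set if the path contains contradictory tests. Every input reaches exactly one leaf. So the generating polynomial of the accepted set is a sum with at most one hypercube polynomial per accepting leaf.

### 3.2 Read-Once Formulas

A formula over AND, OR and NOT is *read-once* if each variable labels at most one leaf. By De Morgan's law, we may assume that it has only NOT gates and binary AND gates. For a subformula $C$, let $I(C)$ be its set of variables, and let $Q_C$ be the generating polynomial of its satisfying assignments to those variables. Then

$$Q_{x_j}=z_j,\qquad Q_{\neg C}=W_{I(C)}-Q_C,\qquad Q_{C\wedge D}=Q_C\,Q_D.$$

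The second identity holds because every assignment satisfies exactly one of $C$ and $\neg C$. The third holds because $I(C)$ and $I(D)$ are disjoint, so a satisfying assignment of $C\wedge D$ is an arbitrary pair of satisfying assignments of $C$ and $D$.

These rules evaluate $Q_C$ at any point in one pass over the formula. The variables that $C$ does not read are unconstrained, so $S=\{x\in\{0,1\}^\ell:C(x)=1\}$ has $P_S=Q_C\cdot W_{[\ell]\setminus I(C)}$.

### 3.3 Proof of Theorem 1.1

**Correctness.** The three set systems are evaluable, and so is their union. Equation (1) then computes every aggregate exactly, for every key, in polynomial time.

**Security.** Apply Theorem 2.2 to a polynomial-time adversary $A$. Then $q\ell$ is polynomial and $B$ runs in polynomial time. Under DDH, both $\mathrm{Adv}^{\rm DDH}(B)$ and $1/p$ are negligible, and hence so is $\mathrm{Adv}(A)$. $\square$

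## A A Tighter Reduction

This appendix is not needed for Theorem 1.1. The standard rerandomization of DDH tuples [Sta96, NR04] lets one challenge resample a whole column.

**Theorem A.1.** *In Theorem 2.2, one can instead choose $B$ so that*

$$\mathrm{Adv}(A)\le\ell\cdot\mathrm{Adv}^{\rm DDH}(B)+(2q+1)\ell/p.$$

*Proof.* Number the cells column by column, so that $H_{q(j-1)}$ and $H_{qj}$ differ only in column $j$. Algorithm $B$ picks $j\in[\ell]$ uniformly and samples the other columns. For each $t$ it picks uniform $r_t,w_t\in\mathbb Z_p$ and computes from its challenge

$$u_t=g^{r_t+aw_t},\qquad v_t=g^{br_t+cw_t}.$$

It then answers queries as before.

If $c=ab$, then the $u_t$ are uniform, independent of one another and of $b$, and $v_t=u_t^b$. This is exactly $H_{q(j-1)}$.

If $c$ is uniform, then $c\ne ab$ except with probability $1/p$. In that case the linear map from $(r_t,w_t)$ to the two exponents is invertible, so the pairs $(u_t,v_t)$ are independent and uniform in $G^2$. In $H_{qj}$ the pairs $(u_t,u_t^{z_{t,j}})$ are independent, and each is within statistical distance $1/p$ of uniform. The simulation is therefore within $(q+1)/p$ of $H_{qj}$.

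Averaging over $j$ gives $|\pi_0-\pi_{q\ell}|\le\ell\left(\mathrm{Adv}^{\rm DDH}(B)+(q+1)/p\right)$. Lemma 2.3 contributes the remaining $q\ell/p$. $\square$
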